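# AMPLIFICATION OF ERRORS IN THE LEXICOGRAPHIC MINIMAX SPANNING TREE PROBLEM WITH RANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

When the criteria of a discrete problem are ranked by importance, they are optimized one after another. A minimax criterion usually has many optimal solutions, so even a criterion far down the list can influence the final choice. Each criterion acts on the set left by its predecessors and inherits their errors.

V. Emelichev and E. Gurevsky [1, 2] characterized five types of stability of such problems. These types concern arbitrarily small perturbations, and all five hold as soon as the weights of each criterion are distinct. They leave open whether an error of a given size dies out or grows on its way down the list.

We answer this question for spanning trees of the complete graph $K_N$ with independent uniform weights. The error grows. With at least $4N\ln N$ criteria, its critical size is $N^{-3/2+o(1)}$. Below this size, no perturbation of all the weights replaces more than $o(N)$ edges of the optimal tree. Above it, changing a single weight can replace all but $o(N)$ edges. For $N^\alpha$ criteria, $0<\alpha<1$, we find the growth exponents of this single error and the exponents of two stability radii.

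Let $T$ be the set of spanning trees of $K_N$. Let $A=[a_{ie}]$ be a real matrix with $n$ rows and one column for each edge. The criteria are

$$f_i(t,A)=\max_{e\in t}a_{ie}\to\min_{t\in T},\qquad i=1,\dots,n.$$

The lexicographic set $L^n(A)$ is defined by $L^0(A)=T$ and $L^i(A)=\operatorname{Arg\,min}\{f_i(t,A):t\in L^{i-1}(A)\}$. For a perturbing matrix $B$ put $\|B\|=\max|b_{ie}|$ and

$$\rho(B)=\min\{|t\setminus t'|:\ t\in L^n(A),\ t'\in L^n(A+B)\}.$$

Thus $\rho(B)$ is the number of edges that the perturbation forces one to replace. The *strong stability radius* is the supremum of those $\varepsilon$ for which $\rho(B)=0$ whenever $\|B\|\le\varepsilon$. The *strong quasi-stability radius* is the supremum of those $\varepsilon$ for which one tree belongs to all the sets $L^n(A+B)$ with $\|B\|\le\varepsilon$.

Earlier quantitative results give formulas for the radii of an individual instance, for linear criteria in [3] and for quasi-stability with minimax criteria in [4]. Instability of lexicographic maximization on specially constructed sets is shown in [5]. In random optimization, a large response to a small perturbation is called chaos [6]. Stability under resampling of one input is proved for many random problems in [7]. The closest probabilistic work is [8], which couples two cycle-breaking procedures to find the noise threshold for the metric structure of the minimum spanning tree. To our knowledge, the propagation of an error through many random criteria has not been studied.

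From now on, the entries of $A$ are independent and uniform on $(0,1)$. "Whp" means with probability tending to 1 as $N\to\infty$. We fix $0<\gamma<1$ and put

$$\varepsilon=N^{-1-\gamma}.$$

Let $e^*$ be the edge with $a_{1e^*}=\min_T f_1(t,A)$. Let $B_\varepsilon$ have the entry $-\varepsilon$ in position $(1,e^*)$ and zeros elsewhere.

**Theorem 1.** *Let $n\ge4N\ln N$. Whp $L^n(A)$ consists of one tree $t$, and the following hold:*

*(i) if $\gamma>1/2$, then $|t\setminus t'|=o(N)$ uniformly over all $\|B\|\le\varepsilon$ and $t'\in L^n(A+B)$;*

*(ii) if $\gamma<1/2$, then $L^n(A+B_\varepsilon)$ consists of one tree $t'$, and $|t\cap t'|=N(\ln N)^{-1/2+o(1)}$.*

**Theorem 2.** *Let $n=\lfloor N^\alpha\rfloor$ with fixed $0<\alpha<1$. Whp the following hold:*

*(i) if $\alpha<\gamma$, then some tree belongs to $L^n(A+B)$ for all $\|B\|\le\varepsilon$;*

*(ii) if $\gamma<\alpha<2\gamma$, then both $\rho(B_\varepsilon)$ and $\max_{\|B\|\le\varepsilon}\rho(B)$ equal $N^{2(\alpha-\gamma)+o(1)}$;*

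*(iii) if $\alpha>2\gamma$, then $\rho(B_\varepsilon)=N^{1-\beta+o(1)}$, where $\beta=(1-\alpha)^{3/2}(1-2\gamma)^{-1/2}$.*

From Theorem 2 we obtain

**Corollary.** *For $n=\lfloor N^\alpha\rfloor$, $0<\alpha<1$, the strong stability radius and the strong quasi-stability radius are whp $N^{-1-\alpha+o(1)}$.*

The boundary cases, and the maximum over all $B$ in Theorem 2(iii), are not determined here.

The construction in Section 3 repeatedly deletes a uniformly chosen edge lying on a cycle. By [9, Proposition 3.1], the tree $t$ of Theorem 1 therefore has the law of the random minimum spanning tree, up to an event of probability $o(1)$. Yet changing one weight replaces at most one edge of a minimum spanning tree.

## 1. Basic notation and properties

Graphs are spanning subgraphs of $K_N$, identified with their edge sets. We write $\kappa(\Gamma)$ for the number of components, $\mathrm{Br}(\Gamma)$ for the set of bridges, and $\mathrm{Cy}(\Gamma)=\Gamma\setminus\mathrm{Br}(\Gamma)$. The *sides* of a bridge $e$ are the components of $\Gamma-e$ containing its ends.

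For any real matrix $A$, put $S_0(A)=K_N$ and $S_i(A)=\{e\in S_{i-1}(A):a_{ie}\le\lambda_i\}$, where $\lambda_i$ is the least number making this graph connected. By induction, $L^i(A)$ is the set of spanning trees of $S_i(A)$. If row $i$ has distinct entries, $S_i$ is obtained by deleting edges of $S_{i-1}$ in decreasing order of weight until a bridge is met. That bridge is kept. A common forest of two connected graphs extends to a spanning tree of each, so

$$\rho(B)=\kappa\big(S_n(A)\cap S_n(A+B)\big)-1.\tag{1}$$

We generate $A$ by a time change with several clocks, in the manner of [10, Chapter 6]. Give each edge three independent Poisson processes of rate 1, with first points $\xi_e,\eta_e,\zeta_e$. The three families are read by clocks $u,v,w$, respectively. Exactly one clock runs at any moment, so the time is $s=u+v+w$. An edge *rings* when the running clock reaches a point of its process.

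Time is divided into an infinite sequence of *rounds*. Clocks are switched, and rounds end, at stopping times. Let $\tau_{ie}$ be the time from the start of round $i$ to the first ring of $e$ in that round. If there is no such ring, take the length of the round plus a fresh exponential variable of mean 1. By the strong Markov property, the numbers $a_{ie}=\exp(-\tau_{ie})$ are independent and uniform.

For a *state* $(u,v,w)\in[0,2\ln N]^3$ put

$$W=\{e:\xi_e>u\},\quad G=\{e\in W:\eta_e>v\},\quad G'=\{e\in W:\zeta_e>w\},\quad H=G\cap G',$$

$$q=N\mathrm e^{-u},\quad c=q\mathrm e^{-v},\quad c'=q\mathrm e^{-w},\quad h=N\mathrm e^{-s}.$$

The four graphs have edge probabilities $q/N$, $c/N$, $c'/N$, $h/N$. Along the process, each graph loses edges independently at rate 1 whenever its parameter decreases. Hence it is a binomial random graph $\mathbb G(N,r/N)$ when its parameter first reaches a prescribed value $r$. Edges of $W\setminus H$ are called *marked*. Put also

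$$z=v+w,\qquad\delta=hz,\qquad x=\ln N-h,\qquad g(r)=Nr\mathrm e^{-r},\qquad g=g(h)=h\mathrm e^x.$$

Note that $dx=h\,ds$.

We use the following standard facts [12, 13].

**(F1)** Whp $|N\lambda_1-\ln N|\le\ln\ln N$ and $|S_1(A)|\le N\ln N$.

**(F2)** Whp $\mathbb G(N,r/N)$ is a forest if $r\to0$. It has whp $N^{1-\beta+o(1)}$ components if $r=\beta\ln N$ with fixed $0<\beta<1$.

**(F3)** Fix $r>1$ and $J$. Let $\vartheta$ be the probability that a Poisson($r$) branching tree is infinite, and $\vartheta_J$ the probability that it has more than $J$ vertices. Whp $\mathbb G(N,r/N)$ has $(r/2+o(1))N$ edges. A fraction $\vartheta^2+o(1)$ of them lie on cycles, and a fraction $\vartheta_J^2-\vartheta^2+o(1)$ are bridges with both sides larger than $J$.

Fact (F3) follows from local convergence and the giant component theorem. Its counts are monotone, or differences of monotone counts, with continuous limits. Thus it holds along the process uniformly for $r$ in a compact subset of $(1,\infty)$. On such a set $\vartheta$ is Lipschitz and bounded away from 1, and $\vartheta_J-\vartheta$ is exponentially small in $J$.

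Below, $C$ is a constant and $\ell$ is a fixed power of $\ln N$. Both may increase from line to line. We write $y\approx y'$ for $y=(1+O(1/\ln N))y'+O(\ell)$.

**Lemma 1.** *(a) Consider a counting process with intensity at most $N^2$. Whp, for all intervals $I\subseteq[0,2\ln N]$, the number of its points in $I$ is $\approx$ the integral of its intensity over $I$.*

*(b) Let $V$ be $|H|$, or the number of vertices whose stars in $W,G,G',H$ satisfy a given condition. With probability $1-O(1/N)$, we have $V\approx\mathbf EV$ in all states simultaneously.*

**Proof.** (a) The process is a unit Poisson process evaluated at its integrated intensity. Apply the Chernoff bound to all intervals with integer ends in $[0,N^3]$, and use monotonicity.

(b) Each edge influences at most two of the indicators summed in $V$. For such sums, [14, Theorem 1.1] gives

$$\mathbf P(|V-\mathbf EV|\ge y)\le2\exp\big(-y^2/(4(\mathbf EV+y))\big).$$

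Take $y=\mathbf EV/\ln N+\ln^3N$ and sum over a grid of states of mesh $N^{-6}$. With probability $1-O(1/N)$, any two first points of the same family are more than $N^{-5}$ apart. Then every state has the same graphs as a neighbouring grid state, and the two expectations differ by $o(1)$. ∎

## 2. Lemmas on bridges

For graphs $\Gamma^-\subseteq\Gamma^+$, call a vertex set $Y$ *loose* if $1\le|Y|\le2N/3$, the graph $\Gamma^+[Y]$ is connected, and at most one edge of $\Gamma^-$ leaves $Y$. Let $\omega(Y)$ be one plus the number of edges of $\Gamma^+$ meeting $Y$.

**Lemma 2.** *Let $\Gamma^-\subseteq\Gamma^+$ be determined independently for different edges, with edge probabilities $(r+O(1))/N$. Suppose that $r$ is sufficiently large and $r\le3\ln N$. Then*

$$\mathbf E\sum_{Y\text{ loose},\ |Y|=j}\omega(Y)^2\le Nr^2(Cr)^j\mathrm e^{-rj(1-j/N)}.$$

*The sum over $j\ge1$ is $O(Nr^3\mathrm e^{-r})$, and the sum over $j\ge2$ is $O(Nr^8\mathrm e^{-2r})$.*

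**Proof.** By Cayley's formula, the expected number of $j$-vertex trees in $\Gamma^+$ is at most $CN(Cr)^{j-1}j^{-2}$. The probability that at most one edge of $\Gamma^-$ leaves a given $j$-set is at most $jrC^j\mathrm e^{-rj(1-j/N)}$. Given the tree and the leaving edges of $\Gamma^-$, we have $\mathbf E\omega^2\le Cj^2r^2$. Multiplying gives the bound. For the sums, treat $j\le5$ directly and use $1-j/N\ge1/3$ for $j\ge6$. ∎

Unless another pair is named, loose sets refer to $H\subseteq W$. A loose set is *marked* if it meets a marked edge. Put $c_*=(\ln\ln N)^2$. Let $h_*\to\infty$ with $h_*\le c_*$, and put $\theta=h_*^{-1/3}$.

**Lemma 3.** *Whp the following hold in all states with $h_*\le h\le2\ln N$ and $\delta\le\theta$:*

*(a) every loose set has at most $12\ln N/h$ vertices;*

*(b) there are at most $z\mathrm e^x\ln^7N$ marked loose sets;*

*(c) each of $G,G'$ has $(1+O(\theta))g+O(\ell)$ bridges and $O(\theta g+\ell)$ components;*

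*(d) $|\mathrm{Br}(G)\triangle\mathrm{Br}(G')|=(1+O(\theta))\delta g+O(\ell)$;*

*(e) at most $O(\theta\delta g+\ell)$ marked edges join different components of $H$.*

**Proof.** Let $r=\lfloor h\rfloor$ and $\mu_e=\min(\eta_e,\zeta_e)$. Then $H_r\subseteq H\subseteq W\subseteq W_r$, where

$$W_r=\{e:\xi_e>\ln(N/(r+3))\},\qquad H_r=\{e:\xi_e>\ln(N/r),\ \mu_e>1/r\}.$$

Every loose set is loose for $H_r\subseteq W_r$, and every marked edge has $\mu_e\le z\le1/r$. By Lemma 2, this pair has a loose set larger than $6\ln N/r$ with probability $O(r^2N^{-1/2})$. Summing over $r$ proves (a).

Now sum either over all loose sets of this pair or over those of size at least 2, and put

$$Z_r=\sum_Y\omega(Y)^2,\qquad Z_r(z)=\sum_Y\omega(Y)\,|\{e\in W_r:e\text{ meets }Y,\ \mu_e\le z\}|.$$

Condition on all $\xi_e$ and on the set $\{e:\mu_e\le1/r\}$. This fixes the pair. The values $\mu_e$ in that set are independent, with a distribution function $\Phi(z)\le2rz$. As $z$ decreases from $1/r$, the ratio $Z_r(z)/\Phi(z)$ is a nonnegative martingale with initial value at most $Z_r$. By the inequalities of Markov and Doob, with probability at least $1-2\mathbf EZ_r/y$,

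$$Z_r\le y,\qquad Z_r(z)\le2rzy\quad\text{for all }z\le1/r.$$

For all loose sets take $y=N\mathrm e^{-r}\ln^5N$. For sets of size at least 2 take $y=N\mathrm e^{-3r/2}$. In both cases the failure probabilities sum over $r$ to $o(1)$. The first choice proves (b).

The second choice shows that the loose sets of size at least 2, and the edges of $W$ meeting them, number $O(\theta g)$. It also shows that only $O(\theta\delta g)$ edges of $W$ meet a marked loose set of size at least 2. Call the latter edges *exceptional*.

The smaller side of a bridge of $G$ or $G'$ is loose, and so is every component but the largest. Hence, up to $O(\theta g+1)$, bridges are counted by leaves and components by isolated vertices. Since $c,c'=h+O(\theta)$, Lemma 1(b) gives (c).

For (d), call a vertex *special* if it is a leaf of $G$ and has a different star in $G'$. Such a vertex meets a marked edge. We claim that a non-exceptional edge $e\in G$ belongs to $\mathrm{Br}(G)\setminus\mathrm{Br}(G')$ exactly when it has a special end, and that this end is unique.

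- If $e\in\mathrm{Br}(G)\setminus\mathrm{Br}(G')$, its smaller side in $G$ is loose and marked. So this side is a single vertex, which is special.
- Suppose that $e$ has a special end $y$ and is a bridge of $G'$, with smaller side $Y$ there. Then $Y\cup\{y\}$ is a marked loose set of size at least 2, a contradiction.
- Two special ends would themselves form such a set.

Let $V$ count the leaves of $G$, and let $V_0$ count those that are not special. Then $\mathbf EV=(1+O(\theta))g$ and

$$\frac{\mathbf EV_0}{\mathbf EV}=\mathrm e^{-w}\Big(1-\frac{c'-h}{N-c}\Big)^{N-2}=1-(1+O(\theta))(w+hv).$$

Apply Lemma 1(b) to $V-V_0$ and add the symmetric count for $G'$. This gives (d).

A non-exceptional edge counted in (e) meets an isolated vertex of $H$. The sum of the $W$-degrees of these vertices has expectation $O(N\mathrm e^{-h}(q-h))=O(\delta g/h)$. Whp all degrees are at most $\ln^2N$. Apply Lemma 1(b), for each $j\le\ln^2N$, to the isolated vertices of $H$ with $W$-degree at least $j$, and sum over $j$. ∎

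**Lemma 4.** *Whp, in all states with $c_*\le c,c'\le2\ln N$,*

$$|\mathrm{Br}(G)|=(1+O(1/c_*))g(c)+O(\ell),\qquad\kappa(G)=O(g(c)/c_*+\ell),$$

*the same holds for $G'$ with $c'$, and*

$$|\mathrm{Br}(G)\cap\mathrm{Br}(G')|\le g(c)\mathrm e^{h-c'}+O\big((g(c)+g(c'))/c_*+\ell\big).$$

**Proof.** Divide the states into $O(\ln^6N)$ cubes of side $1/\ln N$. On a relevant cube, $G^-\subseteq G\subseteq G^+$ for the two extreme corners, and these graphs have edge probabilities $(c+O(1))/N$. By Lemma 2 and Markov's inequality, the sum of $\omega(Y)^2$ over loose sets of this pair of size at least 2 is at most $N\mathrm e^{-3c/2}$, except with probability $o(\ln^{-6}N)$. The first two estimates follow as in Lemma 3(c). The same argument applies to $G'$.

It remains to count edges that are pendant in both graphs. Those with the same leaf in both are handled by Lemma 1(b), because $\mathbf EV_0\approx Nh\mathrm e^{h-c-c'}\le g(c)\mathrm e^{h-c'}$. Any other such edge is an edge $yy'\in G^+$ with no further edge of $G^-$ at $y$ and no further edge of $(G')^-$ at $y'$. The expected number of these is $O(g(c)\mathrm e^{-c'})$. By Markov's inequality, whp their number is $O(g(c)\mathrm e^{-c'/2})$ on every cube. ∎

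From now on we work on the events supplied by these lemmas. A *block* is a time interval of length $\ln^{-3}N$; the last block of a partition may be shorter. After the first round, $h$, $g$ and $g(c)$ vary on a block by factors $1+O(\ln^{-2}N)$.

## 3. Perturbation of one weight

In this section $h_*=c_*$. We follow two graphs $S,S'$, both initially $K_N$. The clock $u$ acts on both, $v$ only on $S$, and $w$ only on $S'$. When an edge rings, a graph acted on deletes it if it lies on a cycle, and *stops* if it is a bridge.

A round begins with the clock $u$, which runs until at least one graph stops. If both stop, the round ends. Otherwise the round *splits*, and the other graph continues on its own clock until it also stops.

In the first round both graphs stop at $e^*$. We prolong this round by running $w$ for the time $-\ln(1-\varepsilon/\lambda_1)$, understood as infinite if $\lambda_1\le\varepsilon$. The prolongation is interrupted if a bridge of $S'$ other than $e^*$ rings. After round $i$ we then have

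$$S=S_i(A),\qquad S'=S_i(A+B_\varepsilon).$$

An interruption would create a marked loose set, which (F1) and Lemma 3(b) exclude. Hence the first round ends with $z=(1+o(1))N^{-\gamma}/\ln N$.

Let $F,F'$ be the sets of edges at which the two graphs have stopped. Bridges remain bridges, so

$$S=G\sqcup F,\qquad\mathrm{Br}(S)=\mathrm{Br}(G)\sqcup F,\qquad|F|=\kappa(G)-1,\tag{2}$$

and likewise for $S'$. Put $b=|\mathrm{Br}(S)|$, $b'=|\mathrm{Br}(S')|$ and $d=|\mathrm{Br}(S)\triangle\mathrm{Br}(S')|$. Let $k$ count completed rounds and $K$ count splits. Then $|F\triangle F'|\le2K$.

Splits occur at rate $d$ per unit of $u$. Split rounds end at rate $b$ per unit of $v$, or at rate $b'$ per unit of $w$. These two kinds of events alternate. By Lemma 1(a), on every interval after the first round and before time $2\ln N$,

$$\int d\,du\ \approx\ \Delta K\ \approx\ \int(b\,dv+b'\,dw).\tag{3}$$

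The graph $S$ stops at rate $b$ per unit of $u+v$, and $du+dv=-dc/c$. The same applies to $S'$. By (2) and Lemma 4, as long as $c,c'\ge c_*$,

$$k=(1+O(\theta^3))N\mathrm e^{-c}+O(\ell)=(1+O(\theta^3))N\mathrm e^{-c'}+O(\ell).\tag{4}$$

Let $s_0$ be the first moment at which $\delta=\theta$ or $h=c_*$.

**Lemma 5.** *From the end of the first round until $s_0$,*

$$z=N^{o(1)}\max\{N^{-\gamma},\,N^{-2\gamma}\mathrm e^x\}.$$

**Proof.** Before the first split, $F=F'$ and $z$ is constant. If $d>0$ during this period, there is a marked loose set. By Lemma 3(b), no split occurs while $x\le\gamma\ln N-7\ln\ln N$.

Since $b$ and $b'$ do not decrease, (3) and Lemma 3(c) give $K\le2gz+\ell=O(\theta\delta g+\ell)$. Hence (2) and Lemma 3 give

$$b,b'=(1+O(\theta))g+O(\ell),\qquad d=(1+O(\theta))hzg+O(\ell).$$

Apply (3) to a block, where $\Delta u=\Delta s-\Delta z$. Since $hz\le\theta$, we obtain

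$$\Delta z=(1+O(\theta))\,z\,\Delta x+O(\ell\mathrm e^{-x}).\tag{5}$$

From $x=\gamma\ln N-7\ln\ln N$ onwards, the additive errors total at most $\ell N^{-\gamma}$. Iterating (5) gives the upper bound.

For the lower bound, $z$ never decreases. Once $x\ge\gamma\ln N+C\ln\ln N$, the additive error on a full block is therefore $O(\theta z\Delta x)$. Iterate (5) from that point. ∎

Suppose that $\gamma<1/2$. Lemma 5 shows that $\delta=\theta$ at $s_0$, and that $h$ then equals

$$h_0=(1-2\gamma+o(1))\ln N.$$

Let $s_*$ be the first moment at which $\min(c,c')=c_*$.

**Lemma 6.** *If $\gamma<1/2$, then throughout $[s_0,s_*]$,*

$$\ln(h_0/h)=(3/2+o(1))\ln(h_0/c)+o(1).$$

**Proof.** On this interval $g(c)\ge N^{2\gamma-o(1)}$, and (4) gives $c-c'=O(\theta^3)$. Hence also $v-w=O(\theta^3)$. By (2) and Lemma 4,

$$b,b'=(1+O(\theta^3))g(c),\qquad(2-2\mathrm e^{h-c}-O(\theta^3))g(c)\le d\le b+b'.$$

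Divide (3) by $g(c)$ on each block and sum. On any subinterval where $c-h\ge y$, we get

$$(2-2\mathrm e^{-y}-O(\theta^3))\Delta u-N^{-\gamma}\le\Delta z\le(2+O(\theta^3))\Delta u+N^{-\gamma}.\tag{6}$$

At $s_0$ we have $(c-h)+(c'-h)\ge hz=\theta$, so $c-h\ge\theta/3$. Since $c-h=c(1-\mathrm e^{-w})$, it stays at least $\theta/4$ during $[s_0,s_0+\theta]$. By (6), at the end of that interval $z\ge\theta^2/4$, and so $w\ge\theta^2/9$.

From then on, $c-h\ge c_*\theta^2/10\to\infty$. Now (6) gives $z=(2/3+o(1))(s-s_0)+o(1)$, and therefore $w=(1/3+o(1))(s-s_0)+o(1)$. Finally, $s-s_0=\ln(h_0/h)$ and $c=h\mathrm e^w$. ∎

**Proof of the lower bound in Theorem 2(ii).** By (4) and Lemma 5, round $n$ ends before $s_0$, with $\mathrm e^x=N^{\alpha+o(1)}$ and $z=N^{\alpha-2\gamma+o(1)}$. By (3) and (5), the preceding full block contains $N^{2(\alpha-\gamma)+o(1)}$ splits. Whp no edge rings more than $\ln^2N$ times before time $2\ln N$. Hence these splits involve $N^{2(\alpha-\gamma)+o(1)}$ different edges.

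After causing a split, an edge is a bridge of one graph and is absent from the other. It therefore belongs to $t\triangle t'$ for every $t\in L^n(A)$ and $t'\in L^n(A+B_\varepsilon)$. ∎

**Proof of Theorem 2(iii).** By (4), round $n$ ends in $[s_0,s_*]$ with $c=(1-\alpha)\ln N+o(1)$. Lemma 6 gives $h=(\beta+o(1))\ln N$. By (F2) and monotonicity, $\kappa(H)=N^{1-\beta+o(1)}$. Since $H\subseteq S\cap S'\subseteq H\cup F\cup F'$, formula (1) yields

$$\kappa(H)-1-2n\le\rho(B_\varepsilon)\le\kappa(H)-1.$$

It remains to note that $1-\beta>\alpha$. ∎

**Proof of uniqueness in Theorem 1 and of Theorem 1(ii).** When $u+v=3\ln N$, whp $G$ is empty and $S$ is a tree. Since $b<N$, whp $S$ has stopped fewer than $4N\ln N$ times by then. The same holds for $S'$. Thus, for every $\gamma$, the two lexicographic sets consist of single trees $t$ and $t'$.

Let $\gamma<1/2$. At $s_*$, Lemma 6 gives $h=(\ln N)^{-1/2+o(1)}$, and Lemma 4 gives $|F|+|F'|=o(N/\ln N)$. The upper bound follows from $t\cap t'\subseteq H\cup F\cup F'$ and $|H|\approx Nh/2$.

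For the lower bound, consider the moment when $c$ reaches $1/c_*$. Whp $G$ is then a forest, so $S=t$ and $G\subseteq t$. Between $s_*$ and this moment, each of $u,v$ increases by at most $3\ln c_*$. The same reasoning applies to $G'$ and $t'$. Hence $t\cap t'$ contains the graph $H$ of the state obtained by adding $3\ln c_*$ to all three readings at $s_*$. By Lemma 1(b), this graph has $(1+o(1))Nh(s_*)c_*^{-9}/2=N(\ln N)^{-1/2+o(1)}$ edges. ∎

## 4. Arbitrary perturbations

We now enclose all the perturbed problems between two graphs, in the spirit of bounding chains [11]. This is a new process, using only the clocks $u$ and $v$. Thus $z=v$, $G=H$ and $G'=W$.

The lower graph is $H$. The upper graph $U\supseteq W$ is connected and initially equals $K_N$. Let $P$ be the set of edges $e\in U$ whose ends are not joined in $H-e$. It contains $\mathrm{Br}(U)$. Put $\sigma=\varepsilon\ln^2N$. A round has three phases, with times measured from its start.

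1. Run $u$, deleting from $U$ each ringing edge outside $P$. The phase ends when an edge of $P$ rings, at time $\tau$. This edge is kept.
2. If this edge is a bridge of $U$, put $\tau^+=\tau$. Otherwise the round *splits*: run $v$, leaving $U$ unchanged, until a bridge of $U$ rings, at time $\tau^+$.
3. Run $v$ for a further time $\sigma$. Then restore to $U$ the edges deleted in this round during $[\tau-\sigma,\tau]$.

In the first round, phase 1 ends at $e^*$ and there is no split. In that round only, let phase 3 last $N^{-\gamma}$ and restore nothing. Put $\tilde A=A+2B_\varepsilon$.

**Lemma 7.** *Whp, after every round $i$ that ends with $h\ge1$,*

$$H\cup\mathrm{Br}(U)\subseteq S_i(\tilde A+B)\subseteq U\qquad\text{for all }\|B\|\le\varepsilon.$$

*Moreover, any property that holds whp for $\tilde A$ holds whp for $A$.*

**Proof.** At the end of the first round there is no marked loose set, by (F1) and Lemma 3(b). Hence $H$ and $W$ have the same components, and $H+e^*$ is connected. All edges of $H$ have first weight at most $\lambda_1-4\varepsilon$. So the first criterion of $\tilde A$ has optimal value $\lambda_1-2\varepsilon>0$, still attained at $e^*$.

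On this event the map $A\mapsto\tilde A$ is injective and is a piecewise translation inside the unit cube. It therefore preserves measure, which proves the last assertion.

The first optimal value for $\tilde A+B$ lies in $[\lambda_1-3\varepsilon,\lambda_1-\varepsilon]$. Hence $H\subseteq S_1(\tilde A+B)\subseteq U$.

Let $i\ge2$, and suppose that $\Gamma=S_{i-1}(\tilde A+B)$ lies between $H$ and $U$ at the start of round $i$. The graph $\{e\in\Gamma:\tau_{ie}\ge\tau\}$ is connected, because each edge removed earlier had its ends joined in the current $H-e$. The graph $\{e\in\Gamma:\tau_{ie}>\tau^+\}$ is disconnected, because it lies in the graph $U$ of time $\tau$ with a bridge removed. Thus the $i$th perturbed optimal value lies in $[\mathrm e^{-\tau^+}-\varepsilon,\mathrm e^{-\tau}+\varepsilon]$, and

$$\{e\in\Gamma:a_{ie}\le\mathrm e^{-\tau^+}-2\varepsilon\}\subseteq S_i(\tilde A+B)\subseteq\{e\in\Gamma:a_{ie}\le\mathrm e^{-\tau}+2\varepsilon\}.$$

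Since $1\le h\le2\ln N$ throughout the round, $\mathrm e^{-\tau^+}\ge1/(2\ln N)$. By the choice of $\sigma$, the left side contains the new $H$ and the right side lies in the new $U$. Finally, a connected spanning subgraph of $U$ contains all its bridges. ∎

It now suffices to prove the remaining assertions for $\tilde A$. In this section put

$$b=|\mathrm{Br}(U)|,\qquad d=|P\setminus\mathrm{Br}(U)|,\qquad X=\mathrm{Cy}(U)\setminus W.$$

Let $K$ count splits and $z_2$ be the total time spent in second phases. Let $D$ count restorations, each recorded at the moment $\tau$ that determines it. As in (3),

$$\int d\,du\approx\Delta K\approx\int b\,dz_2.\tag{7}$$

Every edge of $U\setminus W$ has been restored or has ended a first phase. If it ended the first phase of a round with no split and no restoration, it is a bridge forever. Hence

$$|X|\le K+2D.\tag{8}$$

Every edge counted by $d$ belongs to one of four sets:

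$$X,\quad\mathrm{Br}(W)\setminus\mathrm{Br}(U),\quad\mathrm{Br}(H)\setminus\mathrm{Br}(W),\quad\{\text{marked edges joining components of }H\}.\tag{9}$$

For every $J\ge1$, the second set satisfies

$$|\mathrm{Br}(W)\setminus\mathrm{Br}(U)|\le4J|X|+|\{e\in\mathrm{Br}(W):\text{both sides are larger than }J\}|.\tag{10}$$

Indeed, each side of an edge in this set contains an end of an edge of $X$. A given vertex lies in a side of size at most $J$ for at most $2J$ bridges. This is clear if its component has at most $2J$ vertices, and otherwise these sides are nested.

**Lemma 8.** *Fix $\nu>0$. Whp, after the first round and as long as $h\ge h_*$ and $\mathrm e^x\le N^{2\gamma-\nu}$, the number of rounds is $(1+o(1))\mathrm e^x+O(\ell)$. Moreover, for some $x_0=\gamma\ln N-O(\ln\ln N)$:*

*(a) if $x\le x_0$, then $X=\varnothing$ and there is no marked loose set;*

*(b) if $x\ge x_0$, then $z\le N^{-2\gamma+o(1)}\mathrm e^x$ and $|X|\le N^{-2\gamma+o(1)}\mathrm e^{2x}$.*

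**Proof.** Put $J=12\ln N/h$ and $\chi=(4J+1)(K+2D)$. Stop the process when $h=h_*$, $\delta=\theta$ or $\chi>\theta g$. Before this moment, Lemma 3 and (8)–(10) give

$$b=(1+O(\theta))g+O(\ell),\qquad d\le(1+O(\theta))\delta g+\chi+O(\ell).\tag{11}$$

For the upper bound on $b$ we used $b\le|\mathrm{Br}(W)|+\kappa(W)$.

Third phases begin at rate $b$ during the other two phases. Each of them contributes at most $N\sigma=o(1)$ to $\int b\,ds$. Since $g\,ds=\mathrm e^x dx$, Lemma 1(a) gives the stated number of rounds. In particular, $z\le z_2+\ell N^{-\gamma}$.

By (11) and (F1), $|P|\le2g+\ell$ and $|U|\le N\ln N$. To take expectations, stop also at the first failure of either bound. Deletions occur at rate at most $N\ln N$. A deletion is undone only if an edge of $P$ rings within time $\sigma$, which has conditional probability at most $\sigma(3g+\ell)$. Hence $\mathbf ED\le\ell N^{-\gamma}\mathrm e^x$. Markov's inequality at integer values of $x$ gives, whp and with a larger $\ell$,

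$$D\le\ell N^{-\gamma}\mathrm e^x\quad\text{throughout}.$$

Choose $x_0=\gamma\ln N-C\ln\ln N$ with $C$ large. For $x\le x_0$ we have $D=0$. In this range, before the first split, $X$ is empty and Lemma 3(b) excludes marked loose sets. All four sets in (9) are then empty, so no split can occur. This proves (a).

For $x\ge x_0$ put $\bar z=z_2+N^{-\gamma}\ln^MN$. Choose the constant $M$ so large that $z\le\bar z$, $D\le g\bar z$, and all the additive errors $O(\ell)$ above are at most $\theta g\bar z\ln^{-3}N$. By (7), $K\le3g\bar z$, so $\chi=O(Jg\bar z)$. On each full block, (7) and (11) now give

$$\Delta\ln\bar z\le\big((1+O(\theta))h+O(J)\big)\Delta s.$$

A final shorter block contributes $o(1)$. We have $\int h\,ds=x-x_0$ and $\int J\,ds\le12\ln N/h_*=o(\ln N)$. Therefore $\bar z\le N^{-2\gamma+o(1)}\mathrm e^x$, and (8) gives the bound on $|X|$.

These estimates hold up to and including the stopping moment. While $\mathrm e^x\le N^{2\gamma-\nu}$, they make both $\delta$ and $\chi/g$ at most $N^{-\nu+o(1)}$. Hence neither quantity causes the stop in this range. ∎

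**Proof of Theorem 2(i) and of the upper bound in Theorem 2(ii).** By Lemma 8, round $n$ ends with $\mathrm e^x=(1+o(1))n$. By Lemma 7, the graph $\Gamma=H\cup\mathrm{Br}(U)$ lies in every $S_n(\tilde A+B)$ with $\|B\|\le\varepsilon$. Adding $W\setminus H$ and then $X$ to $\Gamma$ produces the connected graph $U$. Hence

$$\kappa(\Gamma)-1\le\kappa(H)-\kappa(W)+|X|.$$

The difference $\kappa(H)-\kappa(W)$ is at most the number of marked loose sets.

If $\alpha<\gamma$, Lemma 8(a) shows that $\Gamma$ is connected. Any of its spanning trees is then optimal for all these $B$. If $\gamma<\alpha<2\gamma$, Lemmas 3(b) and 8(b) bound the right side by $N^{2(\alpha-\gamma)+o(1)}$. Apply (1). ∎

**Proof of Theorem 1(i).** Since $b<N$, whp at most $2N\ln N<n$ rounds end before $h=1$. Their third phases have total length $o(1)$. Using only $|P|\le|U|\le N\ln N$ in the estimate of restorations gives $D=o(N)$ whp. By (7) and (8),

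$$|X|\le2Nz+o(N)\qquad\text{while }h\ge1.$$

Fix $R\ge3$, and suppose that $z\le N^{1/2-\gamma}$ when $h=R$. Consider the range $1+1/R\le h\le R$. The last two sets in (9) together have at most

$$|\mathrm{Cy}(W)|-|\mathrm{Cy}(H)|+|W|-|H|$$

elements. By (F3) and (10), there are constants $C_R\ge1$ and $z_R>0$ with the following property. For each fixed $J\ge1$, whp, as long as $z\le z_R$,

$$d\le C_RN\big(Jz+\mathrm e^{-J/C_R}\big),\qquad b\ge N/C_R.$$

For the second inequality, $W$ has linearly many bridges. By (10), at least half of them are bridges of $U$ if we use one sufficiently large value of $J$ and then choose $z_R$ small.

Relation (7) now gives, for $s'\le s$ in this range,

$$z(s)\le z(s')+o(1)+2C_R^2\int_{s'}^s\big(Jz+\mathrm e^{-J/C_R}\big).$$

If $s-s'\le1/(4C_R^3)$, Gronwall's inequality yields

$$z(s)\le\big(z(s')+o(1)+\mathrm e^{-J/C_R}\big)\mathrm e^{J/(2C_R)}.$$

Since $J$ is arbitrary, $z(s')=o(1)$ implies $z(s)=o(1)$. Finitely many such steps cover the range, so $z=o(1)$ throughout it.

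As $b\ge N/C_R$, whp some round ends with $1+1/R\le h\le1+2/R$. At that moment $|X|=o(N)$. By (F3) and the bound $\vartheta\le2(q-1)$, also $|\mathrm{Cy}(W)|\le CN/R$ with an absolute constant $C$. Removing $X$ and $\mathrm{Cy}(W)$ from $U$ leaves a forest. Any two spanning trees $t,t'$ of $U$ therefore satisfy

$$|t\setminus t'|\le|U|-(N-1)\le CN/R.$$

By Lemma 7, this applies to all $t\in L^n(\tilde A)$ and $t'\in L^n(\tilde A+B)$ with $\|B\|\le\varepsilon$.

For each fixed $R$, we have shown that whp the hypothesis $z\le N^{1/2-\gamma}$ at $h=R$ implies this bound. The implication therefore also holds whp for some sequence $R\to\infty$ with $R\le c_*$. Take $h_*=R$. Since $\gamma>1/2$ and $\mathrm e^x\le N$, Lemma 8 gives $z\le N^{1-2\gamma+o(1)}\le N^{1/2-\gamma}$ at $h=R$. So the hypothesis holds whp, and $|t\setminus t'|=o(N)$. ∎

## Literature

1. V. Emelichev, E. Gurevsky. Postoptimal analysis of lexicographic combinatorial minimax problems.
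2. E.E. Gurevskii, V.A. Emelichev. On five types of stability of the lexicographic variant of the combinatorial bottleneck problem // Discrete Mathematics and Applications. 2009. V. 19. N 4. PP. 337–348.
3. V.A. Emelichev, R.A. Berdysheva. On the radii of stability, quasistability and steadiness of a vector trajectory problem of lexicographic optimization // Discrete Mathematics and Applications. 1998. V. 8. N 2. PP. 135–142.
4. V.A. Emelichev, A.V. Karpuk, K.G. Kuzmin. On quasistability of the lexicographic minimax combinatorial problem with decomposing variables. (In Russian) // Diskretnyi Analiz i Issledovanie Operatsii. 2010. V. 17. N 3. PP. 32–45.
5. J. Abernethy, R.E. Schapire, U. Syed. Lexicographic optimization: algorithms and stability // arXiv:2405.01387.
6. S. Chatterjee. Superconcentration and Related Topics. Springer (2014).
7. S. Chatterjee, S. Ray. On the stability of solutions to random optimization problems under small perturbations // arXiv:2410.21513.
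8. O. Israeli, Y. Peled. Noise sensitivity of the minimum spanning tree of the complete graph // arXiv:2306.07357.
9. L. Addario-Berry, N. Broutin, C. Goldschmidt, G. Miermont. The scaling limit of the minimum spanning tree of the complete graph // arXiv:1301.1664.
10. S.N. Ethier, T.G. Kurtz. Markov Processes: Characterization and Convergence. Wiley (1986).
11. M. Huber. Perfect sampling using bounding chains // Annals of Applied Probability. 2004. V. 14. N 2. PP. 734–753.
12. B. Bollobás. Random Graphs. 2nd ed. Cambridge University Press (2001).
13. R. van der Hofstad. Random Graphs and Complex Networks. V. 2. Cambridge University Press (2024).
14. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-k families of functions // arXiv:1205.1478.
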